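\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for Continuous-Time\\ Distributed Stochastic Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Sun, Lu and Yu for distributed convex optimization in continuous time. In their model the gradients are perturbed by Brownian motions, and the agents communicate over a balanced time-varying digraph. We use a Lyapunov function built around a moving reference point with differentiable paths. The It\^o formula is then needed only for a squared norm, and the drift is bounded by one use of the monotonicity of the gradients. The proof involves no Hessian, no smoothness constant and no case distinction on the step size. For the step size $\beta(t+1)^{-a}$, it bounds the expected optimality gap of each agent by $\mathcal{O}(t^{-(1-a)})$ if $\frac12<a<1$ and by $\mathcal{O}(1/\ln t)$ if $a=1$. This contains the original theorem and improves it for $a\le\frac34$. An explicit example shows that the exponent is sharp.
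\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} optimization asks a network of agents, each of which knows one summand of a cost function, to find a minimizer of the whole sum. The basic method combines local averaging with local gradient steps \cite{NO}. When the gradients are noisy, the cost does not decrease monotonically, and the current state is harder to analyze than a time average of the states.

In discrete time, several techniques are available for this purpose. Suffix averages are used in \cite{SZ}. A reference point that starts at a minimizer and moves toward the iterates is introduced in \cite{ZG}, and is applied to stochastic methods in \cite{LZ}. In \cite{GS}, an argument of this kind is interpreted through a Moreau envelope whose parameter is proportional to the sum of the remaining step sizes, and in \cite{CR} that envelope is itself the potential. Almost sure rates are derived from a time-varying envelope in \cite{OPW}. For networks, last-iterate bounds are obtained in \cite{WYDW}, \cite{WYD}.

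In continuous time, networks of noisy mirror descent dynamics are studied in \cite{RB}. For a single agent, a Lyapunov analysis is given in \cite{OL}. With a smooth convex cost and a step size of order $t^{-a}$, $0<a<1$, the single-agent rate $\mathcal{O}(t^{-\min(a,1-a)}\ln^2t)$ is proved in \cite{FDD} by suffix averaging. Time-varying digraphs are treated by Sun, Lu and Yu \cite{SLY}, who establish the bound (\ref{old}) below.

To our knowledge, the proof in \cite{SLY} is the only earlier proof of that bound. Its Lyapunov function, like the one in \cite{OL}, contains the cost at a point driven by the noise. Consequently a Hessian trace, a product of gradients and a convexity term must each be estimated. The proof also needs weighted integral bounds on the consensus error, and it ends with a case analysis at $a=\frac23$, $\frac34$ and $1$.

In this paper, the cost is evaluated instead at a reference point from which the Brownian increments cancel. One monotonicity inequality replaces the three estimates, a pointwise consensus bound suffices, and all exponents $a$ are handled together. The conclusion is stronger, and the smoothness assumption is not used. The idea of a moving reference point is due to \cite{ZG}, and our Lyapunov function is a continuous-time relative of the potentials in \cite{GS}, \cite{CR}. Our contribution is the form this idea takes for the networked It\^o equation, and the resulting proof. No result of the works above is assumed. In particular, we prove the exponential mixing estimate that \cite{SLY} quotes from \cite{LJW}.

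Section II fixes the notation and Section III describes the problem. Section IV contains the theorem and its proof. An example and conclusions follow in Sections V and VI, and the two consensus lemmas are proved in Section VII.

\section{Preliminaries}

\subsection{Mathematical preliminaries}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e_j$ for the $j$th coordinate vector, and $\mathbf{1}_n$ for the all-ones vector. The symbol $\mathcal{O}$ refers to $t\to\infty$ with all other data fixed.

Let $B_1,\dots,B_n$ be scalar Brownian motions with respect to a common filtration. They need not be independent. Suppose that $dw=b\,ds+\sum_j\sigma_j\,dB_j$ on $[0,t]$, where $w(0)\in\R^m$ is deterministic and $b,\sigma_j$ are bounded and progressively measurable. Then $\E\|w(s)\|^2$ is bounded on $[0,t]$, and the It\^o formula gives
\begin{equation}\label{ito}
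d\|w\|^2=2\langle w,dw\rangle+d[w],\qquad d[w]\le n\sum_{j}\|\sigma_j\|^2ds.
\end{equation}
Here $[w]$ is the sum of the quadratic variations of the coordinates, and its bound is the Cauchy--Schwarz inequality. Inequalities between differentials are meant in integrated form. From stochastic calculus we otherwise use only the product rule, variation of constants, and the zero mean and isometry of It\^o integrals with square-integrable integrands \cite{KS}.

\subsection{Graph theory}
Let $\mathcal{V}=\{1,\dots,n\}$. The digraph $\mathcal{G}(t)$ is given by deterministic, locally integrable weights $a_{ij}(t)\ge0$ with $a_{ii}(t)=0$. It is \emph{balanced} if $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$. A pair $(j,i)$ is a \emph{$(\delta,T_c)$-edge} if $\int_s^{s+T_c}a_{ij}(\tau)d\tau\ge\delta$ for all $s\ge0$.

\begin{assumption}\label{A1}
$\mathcal{G}(t)$ is balanced, and there are $\delta,T_c>0$ for which the $(\delta,T_c)$-edges form a strongly connected digraph on $\mathcal{V}$.
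\end{assumption}

Let $\Phi(t,s)$, $t\ge s$, be the transition matrix of the consensus system
\begin{equation}\label{cons}
\dot v_i=\sum_{j}a_{ij}(t)(v_j-v_i),\qquad i\in\mathcal{V}.
\end{equation}
This system preserves nonnegativity and constant vectors. By balance it also preserves $\sum_iv_i$. Hence $\Phi(t,s)$ is doubly stochastic. The following estimate is known; see \cite{LJW}, and \cite{MG} for more general weights.

\begin{lemma}\label{L1}
Under Assumption \ref{A1}, there is $\lambda\in(0,1)$ such that $|\Phi_{ij}(t,s)-\frac1n|\le2\lambda^{t-s}$ for all $i,j\in\mathcal{V}$ and $t\ge s\ge0$.
\end{lemma}
\begin{IEEEproof}
Given in Section \ref{appA}.
\end{IEEEproof}

\section{Problem formulation}
The agents seek to minimize $f=\sum_{i=1}^nf_i$, where each $f_i:\R^m\to\R$ is convex and differentiable. As in \cite{SLY}, $f$ is assumed to have a minimizer $x^*$. Starting from deterministic states $x_i(0)\in\R^m$, the agents run the algorithm
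\begin{equation}\label{alg}
\begin{split}
dx_i(t)={}&\sum_{j}a_{ij}(t)\big(x_j(t)-x_i(t)\big)dt\\
&-\eta_t\big(\nabla f_i(x_i(t))dt+g_i(t)dB_i(t)\big),
\end{split}
\end{equation}
where the noise intensities $g_i(t)\in\R^m$ are progressively measurable. The step size and its integral are
\begin{equation}\label{step}
\eta_t=\frac{\beta}{(t+1)^a},\qquad\varphi(t)=\int_0^t\eta_s\,ds,
\end{equation}
with $\beta>0$ and $\frac12<a\le1$.

\begin{assumption}\label{A2}
There is $M>0$ with $\|\nabla f_i(x)\|\le M$ for all $i$ and $x$.
\end{assumption}
\begin{assumption}\label{A3}
There is $K>0$ with $\|g_i(t)\|\le K$ for all $i$ and $t$.
\end{assumption}

\begin{remark}
In \cite{SLY}, each $f_i$ is also required to be twice continuously differentiable with a Lipschitz gradient. In that case (\ref{alg}) has a unique strong solution. We use neither requirement, and our results hold for every continuous adapted solution of (\ref{alg}).
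\end{remark}

\section{Main results}
We first state the theorem.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold. For every $\beta>0$, $\frac12<a\le1$ and $i\in\mathcal{V}$, algorithm (\ref{alg}) with step size (\ref{step}) satisfies
\begin{equation}\label{new}
\E[f(x_i(t))-f(x^*)]=\mathcal{O}\big(1/\varphi(t)\big).
\end{equation}
In particular,
\begin{equation}\label{old}
\E[f(x_i(t))-f(x^*)]=
\begin{cases}
\mathcal{O}(t^{-(a-\frac12)}),&\frac12<a<\frac34,\\
\mathcal{O}(t^{-1/4}\sqrt{\ln t}),&a=\frac34,\\
\mathcal{O}(t^{-(1-a)}),&\frac34<a<1,\\
\mathcal{O}(1/\ln t),&a=1.
\end{cases}
\end{equation}
\end{theorem}

The bound (\ref{old}) is Theorem 1 of \cite{SLY}. It follows from (\ref{new}) because $\varphi(t)\sim\frac{\beta}{1-a}t^{1-a}$ for $a<1$, $\varphi(t)=\beta\ln(t+1)$ for $a=1$, and $1-a\ge a-\frac12$ for $a\le\frac34$.

Besides balance, the proof needs only one fact about the network: each agent stays within a multiple of the step size from the average $\bar x=\frac1n\sum_jx_j$, in expectation.

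\begin{lemma}\label{L2}
Under Assumptions \ref{A1}--\ref{A3}, there is a constant $\theta$ such that $\E\|x_i(t)-\bar x(t)\|\le\theta\eta_t$ for all $i\in\mathcal{V}$ and $t\ge0$.
\end{lemma}
\begin{IEEEproof}
Given in Section \ref{appB}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T1}]
By balance, averaging (\ref{alg}) gives
\begin{equation}\label{avg}
d\bar x=-\frac{\eta_s}{n}\sum_j\big(\nabla f_j(x_j)ds+g_j\,dB_j\big).
\end{equation}
Fix $t>0$ and put $S=\varphi(t)$. For $0\le s\le t$, define
\[
h(s)=\frac1S+S-\varphi(s),\qquad
w(s)=\frac{\bar x(0)-x^*}{h(0)}+\int_0^s\frac{d\bar x(\tau)}{h(\tau)},
\]
and let $z=\bar x-hw$. Since $dh=-\eta_s\,ds$ and $h\,dw=d\bar x$, we have
\[
z(0)=x^*,\qquad dz=\eta_sw\,ds.
\]
Thus $z$ has continuously differentiable paths. The Lyapunov function is
\[
V=f(z)-f(x^*)+\frac n2\,h\|w\|^2.
\]

\emph{The drift of $V$.} Apply the ordinary chain rule to $f(z)$, and (\ref{ito}) to $\|w\|^2$. By (\ref{avg}), $d[w]\le K^2\eta_s^2h^{-2}ds$. Therefore
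\begin{align*}
dV&=\eta_s\Big(\langle\nabla f(z),w\rangle-\frac n2\|w\|^2\Big)ds+n\langle w,d\bar x\rangle+\frac{nh}2d[w]\\
&\le\eta_s\sum_j\langle\nabla f_j(z)-\nabla f_j(x_j),w\rangle ds+\frac{nK^2\eta_s^2}{2h}ds\\
&\quad-\eta_s\sum_j\langle w,g_j\rangle dB_j.
\end{align*}
Convexity gives $\langle\nabla f_j(z)-\nabla f_j(x_j),x_j-z\rangle\le0$. As $hw=(x_j-z)+(\bar x-x_j)$, it follows that
\[
\langle\nabla f_j(z)-\nabla f_j(x_j),w\rangle\le\frac{2M}{h}\|x_j-\bar x\|.
\]
Since $h\ge1/S$, the process $w$ has bounded coefficients, so the stochastic integrals have mean zero. Integrating over $[0,t]$ and using Lemma \ref{L2}, we obtain
\begin{equation}\label{drift}
\E V(t)\le V(0)+n\Big(2M\theta+\frac{K^2}2\Big)\int_0^t\frac{\eta_s^2}{h(s)}ds.
\end{equation}

\emph{The endpoints.} Since $h(0)\ge S$, we have $V(0)\le\frac{n}{2S}\|\bar x(0)-x^*\|^2$. At time $t$, we use that $f$ is $nM$-Lipschitz, that $2M\|w\|\le\|w\|^2+M^2$, and that $h(t)=1/S$:
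\begin{align*}
f(x_i)-f(x^*)&\le f(z)-f(x^*)+nMh\|w\|+nM\|x_i-\bar x\|\\
&\le V(t)+\frac{nM^2}{2S}+nM\|x_i-\bar x\|.
\end{align*}
Together with (\ref{drift}) and Lemma \ref{L2}, this gives a constant $C$, independent of $t$, such that
\begin{equation}\label{three}
\E[f(x_i(t))-f(x^*)]\le C\Big(\frac1S+\eta_t+\int_0^t\frac{\eta_s^2}{h(s)}ds\Big).
\end{equation}

\emph{The step size.} If $\varphi(s)<S/2$, then $h(s)\ge S/2$. If $\varphi(s)\ge S/2$, then the bound $\varphi(s)\le2\beta\sqrt{s+1}$ shows that $\eta_s\le cS^{-2a}$, where $c=\beta(4\beta)^{2a}$. Hence $\eta_t\le cS^{-2a}$, and
\begin{align*}
\int_0^t\frac{\eta_s^2}{h(s)}ds&\le\frac2S\int_0^\infty\eta_s^2\,ds+\frac{c}{S^{2a}}\int_0^t\frac{-h'(s)}{h(s)}ds\\
&=\frac{2\beta^2}{(2a-1)S}+\frac{c\ln(1+S^2)}{S^{2a}}.
\end{align*}
Because $2a>1$ and $S\to\infty$ as $t\to\infty$, each term in (\ref{three}) is $\mathcal{O}(1/S)$. This is (\ref{new}).
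\end{IEEEproof}

\begin{remark}
We have $V+f(x^*)=f(z)+\frac{n}{2h}\|\bar x-z\|^2$. The minimum of this expression over $z$ is a Moreau envelope of $f$ at $\bar x$, which is the link with \cite{GS}, \cite{CR}. The explicit choice of $z$ makes it unnecessary to know any property of the envelope. The processes $h$, $w$ and $z$ depend on the horizon $t$, but they appear only in the analysis.
\end{remark}

\section{An example}
The following instance can be solved exactly. It is based on power functions, which serve a similar purpose in the experiments of \cite{FDD}. Fix an even integer $p\ge4$. Let $\psi(x)=x^p/p$ on $[-1,1]$, and extend $\psi$ to $\R$ so that $\psi''$ is continuous, nonnegative and compactly supported. Take $m=1$, $f_i=\psi$, $g_i=0$ and $x_i(0)=1$ for all $i$, on any graph satisfying Assumption \ref{A1}. All our assumptions hold, as do those of \cite{SLY}, and $x^*=0$.

The agents remain equal and solve $\dot x=-\eta_tx^{p-1}$. Hence
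\[
f(x_i(t))-f(x^*)=\frac np\big(1+(p-2)\varphi(t)\big)^{-p/(p-2)}.
\]
Since $p$ is arbitrary, there is no $\gamma>1$ for which (\ref{new}) holds on all instances with $\varphi(t)^{-\gamma}$ in place of $1/\varphi(t)$.

\section{Conclusions}
The convergence theorem of \cite{SLY} follows from a pointwise consensus bound and one Lyapunov computation that uses only first derivatives. The same computation gives the rate $\mathcal{O}(1/\varphi(t))$ on the whole range $\frac12<a\le1$, without smoothness. The best rate in (\ref{old}) is $\mathcal{O}(t^{-1/4}\sqrt{\ln t})$, whereas (\ref{new}) gives $\mathcal{O}(t^{-1/2+\epsilon})$ for $a=\frac12+\epsilon$ with any $0<\epsilon<\frac12$. The proof relies on bounded gradients and on balance, and we have not tried to remove either condition.

\section{Appendix}

\subsection{Proof of Lemma \ref{L1}}\label{appA}
We compare the energy lost in one time window with the gaps between the agents' values, as is done in discrete time in \cite{NOOT}. Let $v$ solve (\ref{cons}) from time $s$, with $\sum_iv_i=0$. By balance, $\frac{d}{d\tau}\|v\|^2=-\sum_{i,j}a_{ij}(v_i-v_j)^2\le0$. Define $\varepsilon\ge0$ by
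\begin{equation}\label{loss}
\begin{split}
\varepsilon^2&=\|v(s)\|^2-\|v(s+T_c)\|^2\\
&=\int_s^{s+T_c}\sum_{i,j}a_{ij}(v_i-v_j)^2d\tau.
\end{split}
\end{equation}
Let $\tau\in[s,s+T_c]$. Since $v(\tau)=\Phi(\tau,s)v(s)$ and $\Phi(\tau,s)$ is doubly stochastic, expanding the squares gives
\[
\sum_{i,j}\Phi_{ij}(\tau,s)\big(v_j(s)-v_i(\tau)\big)^2=\|v(s)\|^2-\|v(\tau)\|^2\le\varepsilon^2.
\]
Each row of $\Phi(\tau,s)$ is a probability vector, so each $v_i(\tau)$ lies within $\varepsilon$ of some $v_j(s)$.

Let $p<q$ be consecutive values in the set $\{v_1(s),\dots,v_n(s)\}$, and suppose that $q-p>2\varepsilon$. During the window no $v_i$ enters the interval $(p+\varepsilon,q-\varepsilon)$, so by continuity each agent stays on its own side of it. Some $(\delta,T_c)$-edge joins the two sides, and (\ref{loss}) yields $\varepsilon^2\ge\delta(q-p-2\varepsilon)^2$. Thus every gap satisfies $q-p\le(2+\delta^{-1/2})\varepsilon$.

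The entries of $v(s)$ sum to zero, so each has absolute value at most the sum of the gaps. Hence $\|v(s)\|^2\le\kappa\varepsilon^2$, where $\kappa=n^3(2+\delta^{-1/2})^2>4$. Define $\lambda\in(0,1)$ by $\lambda^{2T_c}=1-1/\kappa$. Then (\ref{loss}) gives $\|v(s+T_c)\|\le\lambda^{T_c}\|v(s)\|$. Iterating, and using that $\|v\|$ is non-increasing, we get
\[
\|v(t)\|\le\lambda^{t-s-T_c}\|v(s)\|\le2\lambda^{t-s}\|v(s)\|.
\]
The choice $v(s)=e_j-\frac1n\mathbf{1}_n$, whose norm is at most $1$, proves the lemma.

\subsection{Proof of Lemma \ref{L2}}\label{appB}
This is the usual perturbed consensus argument; compare \cite{NO}, \cite{WYD}, \cite{SLY}. Fix $i$ and $t$, and put $D_j(s)=\Phi_{ij}(t,s)-\frac1n$. Applying variation of constants to (\ref{alg}) and subtracting the integral form of (\ref{avg}) gives
\begin{align*}
x_i(t)-\bar x(t)={}&\sum_jD_j(0)x_j(0)\\
&-\sum_j\int_0^tD_j(s)\eta_s\big(\nabla f_j(x_j)ds+g_j\,dB_j\big).
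\end{align*}
Since $1+t\le(1+s)(1+t-s)$ and $a\le1$, we have $\eta_s\le(1+t-s)\eta_t$. Lemma \ref{L1} then shows that
\[
|D_j(s)|\,\eta_s\le k(t-s)\,\eta_t,\qquad k(u)=2(1+u)\lambda^u.
\]
By the triangle inequality, the Cauchy--Schwarz inequality and the It\^o isometry, the lemma holds with
\[
\theta=\frac{\|k\|_{L^\infty}}{\beta}\sum_j\|x_j(0)\|+nM\|k\|_{L^1}+nK\|k\|_{L^2}.
\]
The three norms, taken on $[0,\infty)$, are finite because $\lambda<1$.

\end{document}
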